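# The price of covariate shift in model-free selective inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many discoveries a model-free selection procedure must give up when its calibration data come from a shifted distribution. We hold $n$ labeled units from $P$ and $m$ unlabeled units from $Q$, the ratio $w=dQ/dP$ is known, and the false discovery rate (FDR) must be controlled in finite samples for every outcome law. How far below an oracle must the power fall? Does the effective sample size measure this loss? Which procedures make it as small as possible?

We show that the loss is of order $\mathbb E_Q[\min\{w/n,1\}]$ for every shift, with no moment condition on $w$. The lower bound holds at each regular outcome law separately, even for a procedure tuned to that law. It is attained by *budgeted selection*, a new procedure that remains valid when labels are collected adaptively, provided $Q$ is known or the test set is large. When the weights have finite variance, we find the exact constant and attain it with finite-sample FDR control. Finally, we settle a question left open by Jin and Candès: two of the three pruning rules of weighted conformalized selection can lose all their power on large test sets.

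## 1 Introduction

A screening campaign assays a few thousand compounds and uses the results to shortlist candidates from a library of millions or billions. The assayed compounds are rarely a uniform sample of the library. Jin and Candès [JC23b] showed that this need not compromise reliability. Their weighted conformalized selection (WCS) controls the FDR in finite samples under a known covariate shift, with no assumption on the outcomes.

Much less is known about what this guarantee costs. The power analysis in [JC23b] is a limit statement for bounded weights. It does not say how many labels are needed, what happens when the overlap is poor, or whether another method would find more. These are the questions a laboratory faces when it plans a campaign. This paper answers them by comparing all valid procedures with an oracle that knows the outcome law.

### 1.1 The cost of reliable selection

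We observe calibration data $\{(X_i,Y_i)\}_{i=1}^n$ and test covariates $\{X_{n+j}\}_{j=1}^m$, and all units are independent. Calibration covariates have law $P$, test covariates have law $Q$, and $w=dQ/dP\in(0,\infty)$ is known. The conditional law of $Y$ given $X$, which we call the *outcome law*, is shared and unknown. We also write $P$ and $Q$ for the joint laws.

A unit is null if $Y\le c(X)$, for a given function $c$. Put
$$N=\mathbf 1\{Y\le c(X)\},\qquad \mu(x)=\mathbb P(N=1\mid X=x).$$
A procedure returns a set $\mathcal R\subseteq\{1,\dots,m\}$. It may be randomized and may depend on $P$ and $Q$. We call it *valid* if
$$\mathrm{FDR}=\mathbb E\bigg[\frac{\sum_{j\in\mathcal R}N_{n+j}}{1\vee|\mathcal R|}\bigg]\le q\quad\text{for every outcome law.}$$
Its power is the expected number of true discoveries per test unit,
$$\mathrm{Pow}=\frac1m\,\mathbb E\sum_{j\in\mathcal R}(1-N_{n+j}).$$
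Its *regret* is the amount by which this falls short of the oracle's power, defined in Section 2.1.

### 1.2 Preview of theoretical contributions

**One functional gives the price of every shift.** When $m\gtrsim n$, the smallest regret of a valid procedure is of order
$$\delta_n=\mathbb E_Q\big[\min\{w(X)/n,\,1\}\big]$$
in the worst case over outcome laws of a given shape (Corollary 1). At a particular outcome law, only the weights in or near the oracle's selection region matter (Theorems 1 and 3). The constants do not depend on the shift, so one statement covers bounded weights, heavy tails and vanishing overlap.

**Budgeted selection.** The procedure behind the upper bound charges importance-weighted errors to a budget that is never overdrawn. Its FDR guarantee is exact even when the labeling distribution and the prediction model are updated after every label (Theorem 2).

**A Cramér–Rao theorem for selection.** When $\mathbb E_Q[w]<\infty$ and $m\gg n$, the smallest regret is $(1+o(1))\kappa\sigma^2/(2n)$ (Theorem 4). Here $\kappa$ is the curvature of the oracle's power as a function of the level, and $\sigma^2$ is the efficient variance for estimating the oracle's false discovery proportion. This also identifies the best labeling strategy, adaptive or not (Corollary 2).

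**The choice of pruning matters.** Jin and Candès proved that WCS with homogeneous pruning is asymptotically equivalent to the Benjamini–Hochberg (BH) procedure as $m,n\to\infty$, and left the other two rules open. Both can fail. For any $\epsilon>0$, deterministic pruning can return nothing once $m\ge n^{1+\epsilon}$, and heterogeneous pruning can be limited to $n^{2+\epsilon}$ selections however large $m$ is. The exponent $2$ is sharp (Theorem 5).

### 1.3 Scope

The lower bounds apply to all valid procedures. The matching procedures use $Q$ as well as $w$, as is possible when labels are sampled by design from a known library. If only $w$ is known, we lose an additional $O(m^{-1/2})$ (Proposition 1), and we do not know whether this term can be reduced to $O(1/m)$ for every shift. We also assume that the null status of calibration units is observed, which excludes the counterfactual application in [JC23b].

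### 1.4 Related work

Conformal selection was introduced in [JC23a]. It was extended to covariate shift in [JC23b], using ideas related to conditional calibration [FL22], and to general risks in [BJ26]. Some correction to BH is needed, since BH on weighted conformal p-values can exceed its level [Lim26].

Existing power results are mostly first-order or concern a particular method. Optimal scores are derived in [QLLH25], and a central limit theorem for weighted BH is proved in [Gaz24]. Without shift, [MR22] determine how large a null sample must be to mimic an oracle. Power limits of weighted conformal anomaly detection are studied in [HP26]. The works [LR24, XR23, BB26, BR26] improve or optimize the step from given e-values to a selection set. Our lower bounds do not presuppose p-values or e-values.

The closest limits under covariate shift concern other guarantees. High-probability certificates for selective risk, with a complexity localized to the accepted region, appear in [LQZC26]. Efficiency for conformal coverage is studied in [Pou26], and the sample size needed for importance sampling is found in [CD18]. Such problems are governed by the size of an estimation error. The FDR is an expectation, and we find that its price is a truncated *variance*. To our knowledge, neither this rate nor the constant was known, and the constant is new even when $P=Q$.

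Several ingredients are classical. The lower bound adapts the Chapman–Robbins argument [CR51]. Budgeted selection combines an error budget as in alpha-investing [FS08], the budget-ratio rule of online allocation [AG19], and online-to-batch conversion [CCG04]. The efficient procedure uses augmented weighting [RRZ94] and cross-fitting [C+18].

## 2 A lower bound for every valid procedure

### 2.1 The oracle benchmark

Let $s(x)$ be a score with a continuous law under $Q$, where small values are promising. Its rank $\tau(x)=Q(s(X)\le s(x))$ is uniform under $Q$. Define
$$f(t)=Q(N=1\mid\tau=t),\qquad F(t)=\int_0^tf,\qquad \theta(t)=\frac{F(t)}t,\qquad \Pi(t)=t-F(t),$$
with $\theta(0)=f(0+)$. Selecting the region $\{\tau\le t\}$ has FDR at most $\theta(t)$ and power $\Pi(t)$.

**Assumption 1 (Crossing).** The function $f$ is nondecreasing, and $\theta(t_*)=q$ for some $t_*\in(0,1)$. Near $t_*$, $f$ is continuously differentiable with $f'(t_*)>0$.

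It follows that $f_*:=f(t_*)$ lies in $(q,1)$ and that $\theta'(t_*)>0$. Define
$$\mathrm{Reg}=\Pi(t_*)-\mathrm{Pow},\qquad \lambda=\frac{\Pi'(t_*)}{\theta'(t_*)}>0,\qquad L=\Pi-\lambda\theta,\qquad \kappa=-\frac{L''(t_*)}{\theta'(t_*)^2}.$$
The power as a function of the level, $\Pi\circ\theta^{-1}$, has slope $\lambda$ and second derivative $-\kappa$ at $q$.

**Assumption 2 (Threshold oracle).** The score is a strictly increasing function of $\mu$. The point $t_*$ is the unique maximizer of $L$ on $[0,1]$, with $L(t_*)>0$ and $\kappa>0$.

Under Assumption 2, $f$ is the quantile function of $\mu(X)$. Lemma 1 below shows that no procedure with FDR at most $q$ has power above $\Pi(t_*)+O(1/m)$, so the benchmark is indeed the oracle's power. The condition on $L$ excludes problems where the oracle gains by randomizing between distant thresholds or by abstaining (compare [HR21]). For example, if $\mu(X)$ is uniform and $q<1/2$, both assumptions hold with $t_*=2q$ and $\kappa=4$.

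These assumptions describe only the law at which power is measured. Validity is always required for all outcome laws.

### 2.2 The bound

For $I\subseteq[0,1]$, let
$$\delta_n(I)=\mathbb E_Q\big[\min\{w/n,1\}\,\mathbf 1\{\tau\in I\}\big].$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon\in(0,t_*/2)$. There are $c,C>0$, depending only on $(q,f,\epsilon)$, such that for all $P,Q,n,m$, every valid procedure obeys*
$$\mathrm{Reg}\ \ge\ c\,\delta_n([\epsilon,t_*-\epsilon])-C/m.$$

This is not a minimax statement. It holds at the given outcome law, even if the procedure was designed for that law. The proof, in Appendix A, has three steps.

- *Rigidity.* A procedure with small regret spends nearly all of its error budget, and its conditional false discovery proportion has small variance.
- *Perturbation.* Raising $\mu$ by a multiple of $\min\{w/n,1\}$ raises that proportion by order $\delta_n$. It changes the law of the entire calibration sample by a $\chi^2$-divergence of only order $\delta_n$.
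- *Response.* A valid procedure must react to this change, which forces a variance of order $\delta_n^2/\delta_n=\delta_n$.

## 3 Finite-sample FDR control at the optimal rate

### 3.1 Budgeted selection

To match Theorem 1, a procedure must spend all but $O(\delta_n)$ of its budget. It therefore cannot afford a confidence margin, which would typically be of order $\sqrt{\delta_n}$. We instead let later decisions compensate for earlier ones. Steps are numbered by counting down, and $0/0=0$.

> **Algorithm 1 (Budgeted selection).** The inputs are a level $q$ and a stream of $b$ calibration points. Set $\pi_k=(2k-1)/b^2$ and $B_b=q$. For $k=b,b-1,\dots,1$:
>
> 1. Choose a region $S_k$, using only the data seen so far.
> 2. Trim it to $S_k^\circ=\{x\in S_k:\pi_kw(x)\le B_kQ(S_k)\}$.
> 3. Reveal the next point $(X,N)$, and set
> $$Z_k=\frac{w(X)N\mathbf 1\{X\in S_k^\circ\}}{Q(S_k)},\qquad B_{k-1}=B_k-\pi_kZ_k.$$
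>
> Finally, draw $k$ with probability $\pi_k$. With probability $Q(S_k^\circ)/Q(S_k)$, select all test units in $S_k^\circ$. Otherwise select none.

We choose the regions as follows. Take $b=\lfloor n/2\rfloor$ and use the other points as a pilot sample. Let $\hat F(t)$ be the pilot average of $wN\mathbf 1\{\tau\le t,\,w\le n\}$. Fix a cap $\bar t\le1$, and set
$$\rho_k=\frac{k^2}{b^2},\qquad q_k=\frac{B_k}{\rho_k},\qquad t_k=\sup\{t\in[0,\bar t]:\hat F(t)\le q_kt\},\qquad S_k=\{\tau\le t_k\}.\tag{1}$$
Here $\rho_k=\pi_1+\dots+\pi_k$ is the probability still to be allocated, so $q_k$ spreads the remaining budget over the remaining steps. The last steps receive little probability because their errors can hardly be compensated.

### 3.2 Theoretical guarantee

The proofs for this section are in Appendix B.

**Theorem 2.** *Algorithm 1 is valid for any choice of regions. It remains valid if the point at step $k$ is drawn from a law $P_k$ chosen from the past, with $w$ replaced by $dQ/dP_k$.*

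In particular, the prediction model may be retrained on all labels seen so far.

**Theorem 3.** *Suppose Assumption 1 holds and $\bar t>t_*$. There is a constant $C$, depending only on $(q,f,\bar t)$, such that for all $P,Q,m$ and $n\ge2$, Algorithm 1 with the regions (1) obeys*
$$\mathrm{Reg}\le C\,\delta_n([0,\bar t]).$$
*The same $C$ works at every level $\alpha$ near $q$, with benchmark $\Pi(\theta^{-1}(\alpha))$.*

The algorithm does not know $f$, and it uses the score only as a ranking. Combining Theorems 1 and 3 gives the price of a shift.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal M_f$ be the set of functions $\mu$ whose quantile function under $Q$ is $f$. There are $c,C>0$, depending only on $(q,f)$, such that for every shift, every $n\ge2$ and every $m\ge Cn$,*
$$c\,\delta_n\ \le\ \sup_{\mu\in\mathcal M_f}\ \inf_{\text{valid procedures}}\mathrm{Reg}\ \le\ C\,\delta_n .$$

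Three regimes illustrate the result.

- *Finite variance.* If $\mathbb E_Q[w]=\mathbb E_P[w^2]<\infty$, then $\delta_n\sim\mathbb E_P[w^2]/n$. This is the reciprocal of the usual effective sample size.
- *Heavy tails.* If $Q(w>y)\asymp y^{-\beta}$ with $0<\beta<1$, then $\delta_n\asymp n^{-\beta}$. This is smaller than the typical error $n^{-\beta/(1+\beta)}$ of an importance-sampling estimate.
- *Vanishing overlap.* Let $P=\mathcal N(0,I)$ and $Q=\mathcal N(a,I)$ with $\|a\|\to\infty$. Then $\delta_n\to0$ if and only if $(\log n-\|a\|^2/2)/\|a\|\to\infty$, which is the threshold of [CD18]. The effective sample size would ask for $n\gg e^{\|a\|^2}$, roughly the square of what is needed.

### 3.3 Guarantees with an unknown test distribution

Let $Q_m$ be the empirical law of the test covariates, and fix $\underline t>0$. Modify Algorithm 1 in three ways:

- Replace $Q$ by $Q_m$, and replace $q_kt$ in (1) by $q_kQ_m(\tau\le t)$.
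- Replace $S_k$ by the empty set whenever $Q_m(S_k)<\underline t$.
- Start from $B_b=(q-C_0/(\underline t\sqrt m))_+$, where $C_0$ is the universal constant in Appendix B.4.

If the cap is given as a score cutoff, the regions can be computed by comparing scores. Only $w$ is then needed.

**Proposition 1.** *The modified procedure is valid. Under Assumption 1 with $\underline t<t_*<\bar t$, it obeys*
$$\mathrm{Reg}\le C\{\delta_n([0,\bar t])+m^{-1/2}\},$$
*where $C$ depends only on $(q,f,\underline t,\bar t)$.*

The extra term does not change the rate when $m\gtrsim n^2$.

## 4 The exact constant

We now fix the shift and let $n$ grow. Define
$$\sigma^2=t_*^{-2}\,\mathbb E_Q\big[w\,\mu(1-\mu)\,\mathbf 1\{\tau\le t_*\}\big].$$
A plug-in threshold based on augmented weighting has a false discovery proportion with variance about $\sigma^2/n$, but it is not valid in finite samples. We repair it using two facts. Cross-validation estimates its FDR without bias, and the first-order errors of the folds cancel in that estimate. The small remaining discrepancy can then be paid by occasionally running Algorithm 1 at an adjusted level.

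> **Algorithm 2 (Efficient budgeted selection).** Fix $K\ge2$ and $0<\underline t<\bar t\le1$, and put $p=K^{-2}$. Form $K+2$ folds of size $b=\lfloor n/(K+2)\rfloor\ge2$.
>
> 1. On one fold, fit the histogram regression $\hat f$ of $N$ on $\tau$ with $\lceil\sqrt b\rceil$ equal bins. Hold a second fold in reserve.
> 2. On each remaining fold $k=1,\dots,K$, compute
> $$\hat F_k(t)=\int_0^t\hat f+\frac1b\sum_{i\in\text{fold }k}w(X_i)\{N_i-\hat f(\tau_i)\}\mathbf 1\{\tau_i\le t\}.$$
> 3. Let $\hat F_{-k}$ be the average of the other $K-1$ estimates, and set $T_k=\sup\{t\in[\underline t,\bar t]:\hat F_{-k}(t)\le qt\}$. Set $T_k=0$ if there is no such $t$.
> 4. Compute $\hat\theta=K^{-1}\sum_k\hat F_k(T_k)/T_k$ and $\alpha=\{q-\eta_n-(1-p)\hat\theta\}_+/p$.
> 5. With probability $1-p$, select the test units with $\tau\le T_k$ for a uniformly drawn $k$. With probability $p$, run Algorithm 1 with the regions (1) on the reserve fold at level $\alpha$.

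Here $\eta_n$ is the supremum of $\mathbb E(\hat\theta-q-pq/2)_+$ over all outcome laws, and we select nothing if $\eta_n>pq/2$. This number depends only on known quantities. The proof bounds it by a term of order $o(1/n)$, and any such upper bound may be used in its place.

**Theorem 4.** *Algorithm 2 is valid. Moreover, the following hold under Assumptions 1 and 2.*

*(i) If $n\to\infty$ and $m/n\to\infty$, every sequence of valid procedures obeys*
$$\liminf\ n\,\mathrm{Reg}\ \ge\ \kappa\sigma^2/2 .$$

*(ii) If $\underline t<t_*<\bar t$ and $\mathbb E_Q[w\mathbf 1\{\tau\le\bar t\}]<\infty$, Algorithm 2 obeys*
$$\limsup\ n\,\mathrm{Reg}\ \le\ \kappa\sigma^2/2+C'/K,$$
*where $C'$ does not depend on $K$.*

Since $K$ is arbitrary, the constant $\kappa\sigma^2/2$ is exact. Part (i) is proved in Appendix A.4, and the rest in Appendix B.5. The same argument shows how labels should be collected.

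**Corollary 2.** *Suppose Assumptions 1 and 2 hold, and let each calibration covariate be drawn from a law that may depend on earlier calibration data. As $n\to\infty$ and $m/n\to\infty$, $n$ times the smallest regret over all such designs and all valid procedures tends to*
$$\frac\kappa2\Big(\mathbb E_Q\big[\sqrt{\mu(1-\mu)}\ \big|\ \tau\le t_*\big]\Big)^2.$$
*Non-adaptive designs approach this limit.*

By Jensen's inequality, the limit is at most $t_*$ times the constant for $P=Q$. When few candidates are selected, a well-chosen shift is therefore much cheaper than no shift.

## 5 Application to pruning in weighted conformalized selection

Take $Y\in\{0,1\}$, $c\equiv0$ and the nonconformity score $V(x,y)=\tau(x)+2y$. Write $\tau_j$ and $w_j$ for the rank and weight of test unit $j$. Put
$$A(t)=\sum_{i\le n}w(X_i)N_i\mathbf 1\{\tau(X_i)<t\},\qquad W=\sum_{i\le n}w(X_i).$$
WCS uses the p-values
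$$p_j=\frac{A(\tau_j)+w_j}{W+w_j},\qquad p_\ell^{(j)}=\frac{A(\tau_\ell)+w_j\mathbf 1\{\tau_j<\tau_\ell\}}{W+w_j}\quad(\ell\ne j).$$
Let $R_j$ be the number of BH rejections among $\{p_\ell^{(j)}\}_{\ell\neq j}$ and one additional zero. The first-step set is $\mathcal R^{(1)}=\{j:p_j\le qR_j/m\}$. Pruning returns $\{j\in\mathcal R^{(1)}:\xi_jR_j\le r^*\}$, where
$$r^*=\max\big\{r:\#\{j\in\mathcal R^{(1)}:\xi_jR_j\le r\}\ge r\big\}.$$
The $\xi_j$ are all equal to one (dtm), all equal to one uniform variable (homo), or independent uniform variables (hete).

**Theorem 5.**

*(i) For every $q\in(0,1/4)$ and $\epsilon>0$, there is a problem with two weight values that satisfies Assumption 1 and has the following property. As $n\to\infty$ with $m\ge n^{1+\epsilon}$, both BH and homogeneous pruning select $(4q+o_P(1))m$ units, whereas*
$$\mathbb P(\mathcal R_{\rm dtm}=\varnothing)\to1,\qquad \mathbb P(|\mathcal R_{\rm hete}|\le n^{2+\epsilon})\to1.$$

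*(ii) Suppose $w$ is bounded and Assumption 1 holds. If $m,n\to\infty$ with $m=o(n^2/\log^2n)$, then $|\mathcal R_{\rm hete}|/|\mathcal R^{(1)}|\to1$ in probability.*

The proof is in Appendix C. In the example, heavy units are more common at the selection boundary than inside it. This pushes $\sum_{j\in\mathcal R^{(1)}}1/R_j$ below one by about $1/n$. A common uniform variable absorbs this deficit, but independent ones absorb only a deficit of order $m^{-1/2}$.

## A Proofs for the lower bounds

Throughout the appendices, $c$ and $C$ are positive constants whose values may change from line to line.

### A.1 Rigidity of nearly optimal procedures

Write $\mu_j=\mu(X_{n+j})$ and $\mathcal R_*=\{j:\mu_j\le f_*\}$. Define
$$u=\frac{|\mathcal R|}m,\qquad \Theta=\frac{\sum_{j\in\mathcal R}\mu_j}{1\vee|\mathcal R|},\qquad D=\frac1m\sum_{j\in\mathcal R\triangle\mathcal R_*}|\mu_j-f_*|.$$
The procedure does not see the test outcomes, so $\mathrm{FDR}=\mathbb E\Theta$ and $\mathrm{Pow}=\mathbb E[u(1-\Theta)]$. Let $z=q-\mathbb E\Theta$ be the unspent budget.

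Put $\Delta=\sup_y|(Q-Q_m)(\mu\le y)|$. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality $\mathbb P(\Delta>x)\le2e^{-2mx^2}$ gives $\mathbb E\Delta^2\le1/m$. Define
$$\psi(t)=(Q-Q_m)\big[(f(t)-\mu)_+\big]=\int_0^{f(t)}(Q-Q_m)(\mu\le y)\,dy.$$
Then $\mathbb E\psi(t_*)=0$ and $|\psi|\le\Delta$. Assumption 1 gives $|f(t)-f_*|\le C|t-t_*|$ on $[0,1]$, so $|\psi(t)-\psi(t_*)|\le C|t-t_*|\Delta$.

We have $Q[(f(t)-\mu)_+]=tf(t)-F(t)$ and $u\Theta\ge uf(u)-Q_m[(f(u)-\mu)_+]$. Hence
$$u\Theta=F(u)+\psi(u)+e\quad\text{for some random }e\in[0,2].\tag{2}$$

**Lemma 1.** *Under Assumptions 1 and 2, there are $C,C_1$, depending only on $(q,f)$, such that every procedure with $z\ge0$ obeys*
$$z+\mathbb E\big[(u-t_*)^2+e+(\Theta-q)^2+D\big]\le C\mathcal E,\qquad \mathcal E:=\mathrm{Reg}+C_1/m.$$

*Proof.* Let $L_*=L(t_*)$, and set
$$\ell=L_*-u(1-\Theta)+\lambda\Theta-(1+\lambda/t_*)\psi(t_*).$$
Then $\mathrm{Reg}=\lambda z+\mathbb E\ell$. Put $u_0=L_*/2$, which is at most $t_*/2$.

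If $u\ge u_0$, substituting (2) gives
$$\ell=L_*-L(u)+(1+\lambda/u)\{\psi(u)+e\}-(1+\lambda/t_*)\psi(t_*)\ \ge\ L_*-L(u)+e-C|u-t_*|\Delta.\tag{3}$$
Assumption 2 and compactness give $L_*-L(u)\ge c(u-t_*)^2$. If $u<u_0$, then $\ell\ge L_*/2-C\Delta\ge L_*/4-C\Delta^2$. In both cases,
$$\ell\ge c\{(u-t_*)^2+e\}-C\Delta^2.\tag{4}$$
Taking expectations, and taking $C_1$ large, bounds $z+\mathbb E[(u-t_*)^2+e]+1/m$ by $C\mathcal E$.

It remains to treat $\Theta$ and $D$. First, $|\Theta-q|\le C(|u-t_*|+e+\Delta)$. This follows from (2) when $u\ge u_0$, and from $|u-t_*|\ge t_*/2$ otherwise. Second,
$$\begin{aligned}D&=u\Theta-uf_*+Q_m[(f_*-\mu)_+]\\&=F(u)-F(t_*)-f_*(u-t_*)+\psi(u)-\psi(t_*)+e\ \le\ C\{(u-t_*)^2+\Delta^2\}+e.\end{aligned}$$
Since $e^2\le2e$, the lemma follows. ∎

### A.2 A change of measure

Let $0\le h\le1-\mu$, with $h=0$ wherever $\mu=0$. Reweight the outcome law by the factor
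$$1+\frac{h(X)\{N-\mu(X)\}}{\mu(X)\{1-\mu(X)\}}.$$
This changes the null probability from $\mu$ to $\mu+h$. Let $\Lambda$ be the product of these factors over the calibration sample, and let $H=\sum_{j\in\mathcal R}h(X_{n+j})/(1\vee|\mathcal R|)$.

The FDR under the new law is $\mathbb E[\Lambda(\Theta+H)]$, and validity requires this to be at most $q$. Since $\mathbb E\Lambda=1$, we obtain
$$\mathbb E[\Lambda H]\le z+\mathbb E\big[|\Lambda-1|\,|\Theta-q|\big].\tag{5}$$

### A.3 Proof of Theorem 1

Let $I=[\epsilon,t_*-\epsilon]$ and $\delta=\delta_n(I)$. The quantile function $f$ is strictly increasing because $\mu(X)$ has a continuous law. So $\mu$ is bounded away from both $0$ and $f_*$ on $\{\tau\in I\}$.

Take $h=c_0\min\{w/n,1\}\mathbf 1\{\tau\in I\}$. For a small constant $c_0$,
$$n\,\mathbb E_P\frac{h^2}{\mu(1-\mu)}\le Cc_0^2\,\mathbb E_P\big[w\min\{w/n,1\}\mathbf 1\{\tau\in I\}\big]\le\frac\delta8.$$
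Therefore $\mathbb E(\Lambda-1)^2\le e^{\delta/8}-1\le\delta/4\le1/4$.

Let $H_0=m^{-1}\sum_{j\in\mathcal R}h(X_{n+j})$, so that $H_0\le H$. Each unselected unit in the support of $h$ contributes at least $c/m$ to $D$. Hence $Q_m[h]-CD\le H_0\le Q_m[h]$. Since $\Lambda$ is independent of $Q_m[h]$,
$$\mathbb E[\Lambda H]\ \ge\ \mathbb EH_0-\mathbb E|\Lambda-1|\cdot Q[h]\ \ge\ c_0\delta/2-C\,\mathbb ED.$$
Combining this with (5), the Cauchy–Schwarz inequality and Lemma 1 gives $c_0\delta/2\le C\mathcal E+C\sqrt{\delta\mathcal E}$. Thus $\mathcal E\ge c\delta$. ∎

### A.4 Proofs of Theorem 4(i) and Corollary 2

Let $g$ be supported on $\{\tau\le t_*\}$, with $0\le g\le M\mu(1-\mu)$ for some $M$. Suppose that, at each calibration draw, the conditional mean of $g^2/\{\mu(1-\mu)\}$ given the past is at most $v>0$. We claim that
$$\liminf\ n\,\mathrm{Reg}\ \ge\ \frac\kappa2\cdot\frac{Q[g]^2}{t_*^2\,v}.\tag{6}$$
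We may pass to a subsequence along which $n\,\mathrm{Reg}$ converges to a finite lower limit. Then $\mathcal E=O(1/n)$. Fix a small $\zeta>0$, and let $G=\{|u-t_*|\le\zeta,\ e\le\zeta\}$. By Lemma 1, $\mathbb P(G^c)\to0$.

*Step 1: $\Theta$ must fluctuate.* Take $h=ag/\sqrt n$ with $a>0$ fixed. Each factor of $\Lambda$ is $1+O(n^{-1/2})$, with conditional mean one and conditional variance at most $a^2v/n$. Hence $\mathbb E(\Lambda-1)^2\le e^{a^2v}-1$ and $\mathbb E\Lambda^4=O(1)$.

For every $y>0$,
$$|\mathcal R\triangle\mathcal R_*|/m\le Q_m(|\mu-f_*|\le y)+D/y.$$
So the left side tends to zero in probability, and the bounded variable $\sqrt nH$ tends to $aQ[g]/t_*$ in probability. As $\Lambda$ is bounded in $L^2$, the mean $\sqrt n\,\mathbb E[\Lambda H]$ has the same limit.

On the right side of (5), $z=O(1/n)$. The contribution of $G^c$ is at most
$$\|\Lambda-1\|_4\,\mathbb P(G^c)^{1/4}\,\|\Theta-q\|_2=o(n^{-1/2}).$$
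Apply Cauchy–Schwarz on $G$, let $n\to\infty$, and then let $a\to0$. This gives
$$\liminf\sqrt n\,\|(\Theta-q)\mathbf 1_G\|_2\ \ge\ \frac{Q[g]}{t_*\sqrt v}.\tag{7}$$

*Step 2: fluctuation costs power.* Write $o_\zeta(1)$ for terms that vanish as $\zeta\to0$. By (2) and $\mathbb E[e^2\mathbf 1_G]\le C\zeta/n$,
$$\|(\Theta-q)\mathbf 1_G\|_2\le\{\theta'(t_*)+o_\zeta(1)\}\,\|(u-t_*)\mathbf 1_G\|_2+C\sqrt{\zeta/n}+C/\sqrt m.$$
Use (3) on $G$ and (4) on $G^c$. Since $m/n\to\infty$,
$$\mathrm{Reg}\ge\mathbb E\ell\ge\{|L''(t_*)|/2-o_\zeta(1)\}\,\|(u-t_*)\mathbf 1_G\|_2^2-o(1/n).$$
Combining these bounds with (7) and letting $\zeta\to0$ proves (6).

*Theorem 4(i).* Take $g=(w\wedge M)\mu(1-\mu)\mathbf 1\{\tau\le t_*\}$. Then $v=Q[g]$ is allowed, and $Q[g]\to t_*^2\sigma^2$ as $M\to\infty$.

*Corollary 2.* Take $g=\sqrt{\mu(1-\mu)}\,\mathbf 1\{\epsilon\le\tau\le t_*\}$. Then $v=1$ is allowed for every design, and $\epsilon\to0$ gives the lower bound. For the upper bound, let $P_*$ have $Q$-density proportional to $\sqrt{\mu(1-\mu)}\,\mathbf 1\{\tau\le t_*\}$, and take $P=(1-\epsilon)P_*+\epsilon Q$. Then $w\le1/\epsilon$, and
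$$\sigma^2\le(1-\epsilon)^{-1}\big(\mathbb E_Q[\sqrt{\mu(1-\mu)}\mid\tau\le t_*]\big)^2.$$
Apply Theorem 4(ii), let $K\to\infty$, and then let $\epsilon\to0$. ∎

## B Proofs for budgeted selection

### B.1 Proof of Theorem 2

Trimming ensures that $\pi_kZ_k\le B_k$. The budget therefore stays nonnegative, and $\sum_k\pi_kZ_k\le q$ on every sample path.

Condition on the calibration data and on which test units lie in $S_k^\circ$. Each of these units is then null with probability $Q(N=1\mid S_k^\circ)$. Hence
$$\mathrm{FDR}\le\sum_k\pi_k\,\mathbb E\bigg[\frac{Q(S_k^\circ)}{Q(S_k)}\,Q(N=1\mid S_k^\circ)\bigg]=\sum_k\pi_k\,\mathbb EZ_k\le q.$$
The equality holds because $S_k^\circ$ and the sampling law are fixed before the point at step $k$ is drawn. ∎

### B.2 Proof of Theorem 3

Let $\delta=\delta_n([0,\bar t])$. We have $\min\{w/n,1\}\ge(1+n/w)^{-1}$ and $\mathbb E_Q[1/w]=1$. Jensen's inequality thus gives
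$$\delta\ge\bar t^{\,2}/(n+1).\tag{8}$$
In particular, we may assume that $b\ge2$.

*Step 1: the pilot.* Let $\Gamma=\sup_{t\le\bar t}|\hat F(t)-F(t)|$. The truncation bias is at most $Q(w>n,\tau\le\bar t)\le\delta$. Also
$$\mathbb E_P\big[w^2\mathbf 1\{w\le n,\ \tau\le\bar t\}\big]\le n\delta.\tag{9}$$
Lemma 2 therefore gives $\mathbb E\Gamma^2\le C\delta$.

For $\alpha$ near $q$, the function $F(t)-\alpha t$ is convex and has slope at least $c$ near its root $\theta^{-1}(\alpha)$. So there is a small $\zeta\in(0,1-q)$ with the following property. If $\Gamma\le\zeta$ and $|q_k-q|\le\zeta$, then $q_k,t_k\ge c$ and $|t_k-\theta^{-1}(q_k)|\le C\Gamma$. Moreover,
$$|\theta(t_k)-q_k|\le C\Gamma,\qquad \Pi(t_k)\ge\Pi(t_*)+\lambda\{\theta(t_k)-q\}-C\{\theta(t_k)-q\}^2.\tag{10}$$
The event $\Gamma>\zeta$ has probability at most $C\delta$. From now on we condition on a pilot with $\Gamma\le\zeta$.

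Let $\nu$ be the largest $k$ with $|q_k-q|>\zeta$, and let $\nu=1$ if there is none. The event $\{k>\nu\}$ is known before $Z_k$ is revealed.

*Step 2: trimming.* At a step $k>\nu$, the weight cutoff is $q_kt_kk^2/(2k-1)$, which lies in $[ck,n]$. The trimmed mass is thus at most $\varepsilon_k=Q(w>ck,\ \tau\le\bar t)$. Since $\pi_1+\dots+\pi_k=k^2/b^2$,
$$\sum_k\pi_k\varepsilon_k\le\mathbb E_Q\big[\min\{(w/cb)^2,1\}\mathbf 1\{\tau\le\bar t\}\big]\le C\delta.$$
Write $\mathbb E_k$ for the expectation given the past. Using (9), for $k>\nu$,
$$\theta(t_k)-C\varepsilon_k\le\mathbb E_kZ_k\le\theta(t_k),\qquad \mathbb E_kZ_k^2\le Cn\delta.\tag{11}$$

*Step 3: the level stays near $q$.* For $k\ge2$,
$$q_{k-1}=q_k+\gamma_k(q_k-Z_k),\qquad \gamma_k=\frac{2k-1}{(k-1)^2}\le\frac6k.$$
Decompose $q_{k\vee\nu}-q$ into a martingale and a drift. By (11), the martingale has variance at most $Cn\delta\sum_{l>k}l^{-2}\le Cn\delta/k$. By (10), (11) and Cauchy–Schwarz, the squared drift is at most
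$$C\Big(\sum_{l>k}\frac{\Gamma+\varepsilon_l}l\Big)^2\le\frac Ck\sum_{l>k}(\Gamma+\varepsilon_l)^2.$$
Multiply both bounds by $\pi_k\le2k/b^2$ and sum over $k$. Using $l/b^2\le\pi_l$ and $\varepsilon_l^2\le\varepsilon_l$, we obtain
$$\sum_k\pi_k\,\mathbb E(q_{k\vee\nu}-q)^2\le C(\delta+\Gamma^2).\tag{12}$$
On $\{\nu>1\}$, the terms with $k\le\nu$ contribute at least $\zeta^2\rho_\nu$. Together with (8), this gives
$$\mathbb E\rho_\nu\le b^{-2}+C(\delta+\Gamma^2)\le C(\delta+\Gamma^2).\tag{13}$$

*Step 4: the budget is nearly exhausted.* By (11) and telescoping,
$$\mathbb E\sum_{k>\nu}\pi_k\{\theta(t_k)-q\}\ \ge\ \mathbb E\sum_{k>\nu}\pi_k(Z_k-q)=\mathbb E[\rho_\nu(q-q_\nu)]\ \ge\ -4\,\mathbb E\rho_\nu.\tag{14}$$
The last step uses $q_\nu\le(1+\gamma_{\nu+1})q_{\nu+1}\le4$.

A step $k>\nu$, if drawn, has power at least $\Pi(t_k)-C\varepsilon_k$. Every other step has nonnegative power. By (10) and (12)–(14), the conditional regret is at most $C(\delta+\Gamma^2)$. Averaging over the pilot proves the bound. All constants can be chosen uniformly over levels near $q$. ∎

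### B.3 Proof of Corollary 1

The upper bound is Theorem 3 with $\bar t=1$. For the lower bound, note that $Q$ is atomless. We can therefore choose $\mu\in\mathcal M_f$ so that the band $\{t_*/3\le\tau\le2t_*/3\}$ carries the largest weights. Then $\delta_n([t_*/3,2t_*/3])\ge t_*\delta_n/3$. Apply Theorem 1 with $\epsilon=t_*/3$. By (8), the term $C/m$ is absorbed once $m/n$ exceeds a large constant. ∎

### B.4 Proof of Proposition 1

Let $\Delta'$ be the supremum of $|(Q_m-Q)(S)|+|(Q_m-Q)[\mu\mathbf 1_S]|$ over the sets $S=\{\tau\le t,\ w\le y\}$. These sets form a class of VC dimension at most two, and $0\le\mu\le1$. The uniform entropy bound [VW96, Theorem 2.14.1] gives $\|\Delta'\|_2\le C_0/\sqrt m$ for a universal constant $C_0$.

If $B_b=0$, nothing is selected. Otherwise,
$$\mathrm{FDR}=\sum_k\pi_k\,\mathbb E\frac{Q_m[\mu\mathbf 1_{S_k^\circ}]}{Q_m(S_k)}\le\sum_k\pi_k\,\mathbb EZ_k+\frac{\mathbb E\Delta'}{\underline t}\le q.$$

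For the regret, we may assume that $m$ is large. Repeat Appendix B.2 conditionally on the pilot and the test covariates, on the event $\Gamma+\Delta'\le\zeta$. There are four changes:

- In (10), $\Gamma$ becomes $\Gamma+\Delta'$.
- The two bounds on $\mathbb E_kZ_k$ in (11) change by at most $C\Delta'$.
- The power of a step changes by at most $C\Delta'$.
- The initial level is lower by $O(m^{-1/2})$.

These add $O(\Delta'+m^{-1/2})$ to (12)–(14) and to the final bound. Taking expectations completes the proof. ∎

### B.5 Proof of Theorem 4: validity and part (ii)

*Validity.* Under any outcome law, let $F(t)=Q(N=1,\tau\le t)$ and $\bar\theta=K^{-1}\sum_kF(T_k)/T_k$. Given $\hat f$, the estimate $\hat F_k$ is unbiased for $F$ and independent of $T_k$. Hence $\mathbb E\hat\theta=\mathbb E\bar\theta$. The reserve fold is independent of $\alpha$, so Theorem 2 gives
$$\mathrm{FDR}\le(1-p)\,\mathbb E\hat\theta+p\,\mathbb E\alpha=q-\eta_n+\mathbb E\{(1-p)\hat\theta+\eta_n-q\}_+ .$$
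When $\eta_n\le pq/2$, the last term is at most $\mathbb E(\hat\theta-q-pq/2)_+\le\eta_n$. Thus $\mathrm{FDR}\le q$.

*The correction is negligible.* Let $E_k=\hat F_k-F$ and $E_{-k}=\hat F_{-k}-F$, and put $\Gamma=\max_k\sup_{t\le\bar t}|E_k(t)|$. Apply Lemma 2 conditionally on $\hat f$, with envelope $w\mathbf 1\{\tau\le\bar t\}$. It shows that $n\Gamma^2$ is uniformly integrable, over $n$ and over outcome laws. So for each fixed $x>0$, uniformly over outcome laws,
$$\mathbb E[(1+\Gamma)\mathbf 1\{\Gamma>x\}]=o(1/n).\tag{15}$$
Continuity of $F$ gives $F(T_k)\le qT_k+\Gamma$, and hence $\hat\theta\le q+2\Gamma/\underline t$. By (15), $\eta_n=o(1/n)$.

*Linearization.* Now work at the given outcome law. Fix a small $r>0$, and let
$$\omega=\max_k\sup_{|t-t_*|\le r}|E_k(t)-E_k(t_*)|+r\Gamma.$$
Apply Lemma 2 to the summands restricted to $|\tau-t_*|\le r$. This shows that $\limsup_n n\,\mathbb E\omega^2\to0$ as $r\to0$.

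Let $G=\{\Gamma\le cr\}$, with $c$ small enough that $|T_k-t_*|<r$ on $G$ for every $k$. Approaching $T_k$ from both sides gives $|F(T_k)-qT_k+E_{-k}(t_*)|\le\omega$. Therefore, on $G$,
$$\theta(T_k)-q=-\frac{E_{-k}(t_*)}{t_*}+O(\omega),\qquad \frac{\hat F_k(T_k)}{T_k}-q=\frac{E_k(t_*)-E_{-k}(t_*)}{t_*}+O(\omega).$$
The leading terms in the second expression sum to zero over $k$, so $\hat\theta-q=O(\omega)$. For small $r$ and large $n$, it follows that on $G$ the level $\alpha$ is close to $q$, and
$$p(\alpha-q)=(1-p)(q-\hat\theta)-\eta_n.\tag{16}$$

*The regret.* By Theorem 3, the reserve run has power at least $\Pi(\theta^{-1}(\alpha))-C_2/b$, where $C_2$ does not depend on $K$. Expand $\Pi\circ\theta^{-1}$ at $q$ and use (16). On $G$, the regret given the other folds is at most
$$\lambda\{(1-p)(\hat\theta-\bar\theta)+\eta_n\}+\Big(\frac\kappa2+o_r(1)\Big)\Big\{\frac1K\sum_k(\theta(T_k)-q)^2+p(\alpha-q)^2\Big\}+\frac{pC_2}b .$$
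The variable $\hat\theta-\bar\theta$ has mean zero and is bounded in absolute value by $\Gamma/\underline t$. By (15), the first term and the event $G^c$ therefore contribute $o(1/n)$. By (16), $(\alpha-q)^2=O(\omega^2+\eta_n^2)$ on $G$, with $K$ fixed.

It remains to bound the leading term. The folds are independent given $\hat f$, so
$$(K-1)\,b\,\mathbb E[E_{-k}(t_*)^2]\le t_*^2\sigma^2+\mathbb E\,\mathbb E_P\big[w^2\{\hat f(\tau)-f(\tau)\}^2\mathbf 1\{\tau\le t_*\}\big].$$
Histogram regression is $L^2$-consistent under every design when the bin width tends to zero and $b$ times the width tends to infinity [GKKW02, Theorem 4.2]. Since $|\hat f-f|\le1$ and $w^2\mathbf 1\{\tau\le t_*\}$ is $P$-integrable, the last term tends to zero.

Letting $n\to\infty$ and then $r\to0$ yields
$$\limsup\ n\,\mathrm{Reg}\le\frac{\kappa\sigma^2}2\cdot\frac{K+2}{K-1}+C_2\frac{K+2}{K^2}.$$
This proves part (ii). ∎

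## C Proof of Theorem 5

### C.1 A description of the first step

Let $\tau_{(1)}<\dots<\tau_{(m)}$ be the ordered test ranks. Define
$$K_y=\max\Big\{k:\frac{A(\tau_{(k)})+y}{W+y}\le\frac{qk}m\Big\},$$
with $\max\varnothing=0$. Since $A\le W$, $K_y$ is nonincreasing in $y$.

By the step-up property, $j\in\mathcal R^{(1)}$ exactly when BH rejects $j$ among $p_j$ and $\{p_\ell^{(j)}\}_{\ell\neq j}$. In that case, $R_j$ is the number of rejections. These p-values are ordered like the ranks. Hence $j\in\mathcal R^{(1)}$ if and only if $j$ is among the first $K_{w_j}$ test units, and then $R_j=K_{w_j}$.

Suppose $w\le M$. The uniform law of large numbers and Assumption 1 give $K_0/m\to t_*$ and $K_M/m\to t_*$ in probability. The sizes of $\mathcal R^{(1)}$ and of the BH set lie between $K_M$ and $K_0$. Homogeneous pruning returns all of $\mathcal R^{(1)}$ when $\xi\le K_M/K_0$. So all three sets have size $(t_*+o_P(1))m$. Finally, by maximality, each pruned set has size $r^*$.

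### C.2 Proof of part (i)

Under $Q$, let $\tau$ be uniform. Given $\tau$, a unit is *heavy* with probability $\tau/2$ and *light* otherwise. Heavy units are never null, and light units are null with probability $\tau/(2-\tau)$. Then $f(t)=t/2$ and $t_*=4q$.

Let heavy units have $M$ times the weight of light units. WCS is invariant to rescaling the weights, so we take them to be $1$ and $M$. Under $P$, the rank has density at most $4/3$.

Put $\ell=n^{-1-\epsilon/3}$. Choose an integer $d$ with $(d-1)\epsilon/3>1$, and then $M$ with $(M-1)(1-q)\ge d$. The statements below hold with probability tending to one.

*The two thresholds are separated.* Let $y=qK_1/m$. The definitions of $K_1$ and $K_M$ give
$$A(\tau_{(K_1+1)})+1>y(W+1),\qquad A(\tau_{(K_M)})+M\le y(W+M).$$
Subtract, and recall that all null units have weight one. The interval $[\tau_{(K_M)},\tau_{(K_1+1)}]$ then contains at least $(M-1)(1-y)\ge d$ calibration ranks.

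The probability that some interval of length $\ell$ contains $d$ calibration ranks is at most $n(4n\ell/3)^{d-1}\to0$. So our interval is longer than $\ell$. Since $m\ge n^{1+\epsilon}$, we have $m\ell\ge m^c$. By Chernoff's bound on a grid of mesh $\ell/2$, every interval of length $\ell$ contains at least $m\ell/4$ test ranks. Hence $K_1-K_M\ge m\ell/5$.

*There is a deficit.* Let $a_0$ be the fraction of heavy units among the first $K_M$ test units. Let $a_1$ be the fraction among the next $K_1-K_M$. By Appendix C.1,
$$\beta:=\sum_{j\in\mathcal R^{(1)}}\frac1{R_j}=1-\frac{K_1-K_M}{K_1}(a_1-a_0).$$
Given the ranks, the types are independent. Apply Hoeffding's inequality, with a union bound over all blocks of at least $m\ell/5$ consecutive units. This gives $a_1\to t_*/2=2q$ and $a_0\to t_*/4=q$. Thus $\beta\le1-c\ell$.

*Both rules fail.* If deterministic pruning returned $r\ge1$ units, each would have $R_j\le r$, which forces $\beta\ge1$. So $\mathcal R_{\rm dtm}=\varnothing$.

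For heterogeneous pruning, condition on the data. The count $\#\{j\in\mathcal R^{(1)}:\xi_jR_j\le r\}$ is a sum of independent Bernoulli variables with mean at most $r\beta$. By Chernoff's bound, it reaches $r$ with probability at most
$$(\beta e^{1-\beta})^r\le e^{-r(1-\beta)^2/2}.$$
The sum of these bounds over $r>n^{2+\epsilon}$ is at most $C\ell^{-2}e^{-cn^{\epsilon/3}}\to0$. ∎

### C.3 Proof of part (ii)

Let $w\le M$, with $\mathbb E_P[w]=1$, and put $D=K_0-K_M$. If $D\ge1$, the definitions give
$$A(\tau_{(K_0)})-A(\tau_{(K_M+1)})\le qW(D-1)/m+M.\tag{17}$$
Take a neighborhood of $t_*$ on which $f\ge q'>q$. Choose $\eta>0$ with $(1-\eta)q'>(1+\eta)^2q$. Divide the neighborhood into cells of length $\ell=C_3\log(m\wedge n)/(m\wedge n)$.

For large $C_3$, Bernstein's inequality and a union bound show that the following hold with probability tending to one:

- Every cell has null calibration weight at least $(1-\eta)q'n\ell$.
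- Every cell contains at most $(1+\eta)m\ell$ test units.
- The total weight satisfies $W\le(1+\eta)n$.

Suppose the interval in (17) contains $z$ whole cells. It then meets at most $z+2$ cells, so
$$(1-\eta)q'n\ell z\le(1+\eta)^2qn\ell(z+2)+M.$$
Thus $z\le C$, and $D=O_P(m\ell)$. The condition on $m$ makes this $o_P(\sqrt m)$.

Let $k=|\mathcal R^{(1)}|\ge K_0-D$, and let $U(x)=\#\{j\in\mathcal R^{(1)}:\xi_j\le x\}$. Fix $\zeta\in(0,1)$. By Donsker's theorem,
$$k^{-1/2}\sup_{1-\zeta\le x\le1}\{U(x)-kx\}$$
converges in law to the supremum of a Brownian bridge over $[1-\zeta,1]$, which is almost surely positive. With probability tending to one, some $x\in[1-\zeta,1]$ therefore has
$$U(x)\ge kx+D+1\ge xK_0+1.$$
Since $R_j\le K_0$ on $\mathcal R^{(1)}$, the integer $r=\lceil xK_0\rceil$ is feasible in the definition of $r^*$. Hence $|\mathcal R_{\rm hete}|\ge(1-\zeta)|\mathcal R^{(1)}|$. As $\zeta$ is arbitrary, the result follows. ∎

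## D Supporting lemma

The following maximal inequality is standard.

**Lemma 2.** *Let $(\tau_i,a_i)_{i=1}^b$ be i.i.d. real pairs, and let*
$$\Gamma=\sup_t\Big|\frac1b\sum_ia_i\mathbf 1\{\tau_i\le t\}-\mathbb E[a_1\mathbf 1\{\tau_1\le t\}]\Big|.$$
*Then $\mathbb E\Gamma^2\le16\,\mathbb E[a_1^2]/b$. If $|a_i|\le\bar a_i$, where $\bar a_i$ has a fixed square-integrable law, then $b\Gamma^2$ is uniformly integrable over $b$ and over all such pairs.*

*Proof.* Symmetrize with Rademacher signs, which costs a factor of two in any $L^p$ norm. Condition on the data and sort the points by $\tau_i$. The signed partial sums form a martingale, so Doob's $L^2$ inequality gives the first bound.

For the second claim, split $a_i$ according to whether $\bar a_i\le M$. This gives $\Gamma\le\Gamma_1+\Gamma_2$. The inequalities of Doob and Khintchine in $L^4$ give $\mathbb E[b^2\Gamma_1^4]\le CM^4$. The first bound gives $\mathbb E[b\Gamma_2^2]\le16\,\mathbb E[\bar a_1^2\mathbf 1\{\bar a_1>M\}]$, which tends to zero as $M\to\infty$. ∎
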